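\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Optimality of DCA without Extrapolation for Nonnegatively Constrained
Quadratic Programming and Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether extrapolation can lower the complexity of the DC algorithm (DCA)
on polynomial problems with nonnegativity constraints. Without constraints,
momentum is known to beat the classical $\eps^{-2}$ bound once the Hessian is
Lipschitz. We prove that sign constraints remove this gain, even for quadratics.
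To find an $\eps$-critical point of a nonconvex quadratic on the nonnegative
orthant, every randomized method that reads the Hessian through matrix--vector
products needs $\Omega(L\Delta\eps^{-2})$ rounds of products, where $L$ bounds
the Hessian and $\Delta$ the initial gap. We deduce that approximating a real
matrix by a product of two nonnegative factors has complexity
$\Theta(\eps^{-2})$ in this model, at every fixed rank. Plain DCA attains both
bounds. The lower bounds hold in dimension polynomial in $1/\eps$, allow
polynomially many products per round, and put no limit on other computation.
\end{abstract}

\section{Introduction}

This paper concerns the complexity of problems
\begin{equation}\label{model}
 \min_x\; F(x):=f(x)+g(x)-h(x)
\end{equation}
in the setting of Phan and Le Thi \cite{PL}.
\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] $f$ is $C^1$, and $L\phi-f$ and $l\phi+f$ are convex for a strongly
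convex $C^1$ kernel $\phi$ and constants $L>0$, $l\ge0$.
\item[(b)] $g$ is proper, closed and convex, and $h$ is finite and convex.
\item[(c)] $\inf F>-\infty$.
\end{itemize}
\end{assumption}
Their algorithm, DCAe, adds Nesterov-type extrapolation to DCA \cite{PDL}. They
apply it to matrix completion with nonnegative factors, where $f$ and $\phi$ are
quartic polynomials. DCAe is faster than DCA in their experiments, but the
guarantees proved for it are no better than those of DCA. Can this scheme, or
any other, be proved faster on such problems? There is reason to hope so. For
unconstrained functions with Lipschitz higher derivatives, extrapolation does
improve the exponent of $1/\eps$.

We show that the answer is negative in two basic cases of \eqref{model}. In
both, $h=0$ and $g$ is the indicator of the nonnegative orthant. The first is
the quadratic program
\begin{equation}\label{QP}
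 \min_{w\in\R^d_+}\; f(w):=\tfrac12\ip{w}{Qw}-\ip bw .
\end{equation}
The second is the factorization problem
\begin{equation}\label{NF}
 \min_{U\in\R_+^{d\times t},\;V\in\R_+^{t\times d'}}\;
 f(U,V):=\tfrac12\|A-UV\|_F^2-\tfrac12\|A\|_F^2 .
\end{equation}
This is the model of \cite{PL} with all entries observed and no penalty, except
that $A$ may have entries of both signs. Such data arise in nonnegative
principal component analysis, and whenever some nonnegative factors are fitted
to the residual left by the others.

\subsection{Related works}
With the decomposition $F=(L\phi+g)-(L\phi-f)$, DCA is the Bregman proximal
gradient method \cite{BSTV}. For the radial kernels used in \cite{MO,PL}, DCAe
applied to \eqref{QP} or \eqref{NF} reads
\begin{equation}\label{dcae}
 y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad
 \nabla\phi(x^{k+1})=\bigl[\nabla\phi(y^k)-\nabla f(y^k)/L\bigr]_+ ,
\end{equation}
and DCA is the case $\beta_k=0$. Other extrapolated schemes appear in
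\cite{AG,MO,WCP}. The $\eps^{-2}$ bound is tight for DCA itself \cite{GT}, but
this does not restrict other methods.

The closest lower bound is that of Carmon, Duchi, Hinder and Sidford
\cite{CDHS1}: $\Omega(L\Delta\eps^{-2})$ queries are needed for general
functions with Lipschitz gradient. The higher derivatives of their hard
functions blow up as $\eps\to0$, and this is unavoidable without constraints.
With Lipschitz second or third derivatives, $\tilde O(\eps^{-7/4})$ or
$\tilde O(\eps^{-5/3})$ gradients suffice \cite{CDHS2}. These exponents were
recently proved sharp for deterministic methods \cite{Zhou}, and for randomized
methods \cite{Zhang} by a construction that, like ours, includes random noise.
The impossibility of accelerating Bregman methods in \cite{DTAB} concerns convex
problems with a worst-case kernel.

For quadratics on a Euclidean ball, Krylov methods are much faster than
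$\eps^{-2}$ \cite{CD}. The same holds for \eqref{NF} without sign constraints,
which they solve to accuracy $\eta$ in value in $O(\eta^{-1/2}\log d)$ rounds
\cite{MM}. Under bound constraints, $\tilde O(\eps^{-7/4})$ bounds have been
obtained for weaker, scaled or coordinatewise, notions of stationarity
\cite{OW,XW}. Finding KKT points of box-constrained quadratic programs to
exponential accuracy is CLS-complete \cite{FGHS}, which does not determine the
power of $1/\eps$. We know of no earlier tight lower bound for \eqref{QP} or
\eqref{NF}.

Our proof borrows three ideas. Hiding a vector in a Gaussian matrix, and
analyzing adaptive products by Gaussian conditioning and a truncated likelihood
ratio, follows Simchowitz, El Alaoui and Recht \cite{SER}. A chain of rank-one
estimation problems that is solved by a wave from one seeded end is known as
spatial coupling \cite{BDM}. Finally, a sparse planted vector can be
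statistically dominant and yet invisible to first-order methods. This is proved
in \cite{CMW} for a fixed number of iterations with coordinatewise
nonlinearities.

\subsection{Contribution}
Theorem \ref{thm:qp} shows that \eqref{QP} has complexity
$\Theta(L\Delta\eps^{-2})$ for randomized methods that use matrix--vector
products. Hence no assumption on the higher derivatives of $f$ gives a better
exponent for \eqref{model}, even when $g$ is known and separable and
Hessian--vector products are available. Theorem \ref{thm:nf} shows that
\eqref{NF} has complexity $\Theta(\eps^{-2})$ at every rank, and that DCA with
the quartic kernel is optimal.

The usual proof of such bounds hides a chain by a random rotation and uses flat
regions of the objective to stop information from leaking. Neither tool is
available here, since the orthant is not rotation invariant and our objectives
are polynomials. We hide a chain of sparse vectors under Gaussian noise instead.
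The noise is larger than the signal in operator norm, but negligible on the
sparse vectors that the constraints select. The main step is Theorem
\ref{thm:hide}, which shows that no adaptive method advances along this chain by
more than one link per round.

\subsection{Organization of the paper}
Section \ref{sec:pre} fixes the model of computation. Section \ref{sec:qp}
constructs and analyzes the hard quadratic program. Section \ref{sec:nf} treats
matrix factorization, and Section \ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the
spectral norm, $\one$ for the all-ones vector, and $N(x)$ for the normal cone of
the orthant at $x$. A point $x\ge0$ is \emph{$\eps$-critical} if
\[
 \dist\bigl(0,\nabla f(x)+N(x)\bigr)\le\eps .
\]
Equivalently, $0\le\nabla f(x)-e\perp x$ for some $e$ with $\|e\|\le\eps$. For
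$\eps=0$ this is the notion of critical point in \cite{PL}.

A \emph{product method of width $q$} knows all the data except the matrix $Q$ or
$A$. In each \emph{round} it chooses $q$ vectors and receives their exact
products with the matrix or its transpose. The vectors and the final output are
arbitrary measurable functions of the known data, a random seed and the earlier
answers. A gradient and a value of $f$, at any point, cost one round of width
$1$ for \eqref{QP} and of width $2t$ for \eqref{NF}. The model therefore
includes DCAe with any parameters and kernel, as well as restarted,
quasi-Newton, Newton--CG and multistart methods.

We use three standard facts \cite{Gor,Ver}. Throughout, $\omega$ denotes a
standard Gaussian vector or scalar.
\begin{itemize}
\item[(P1)] Let $W$ be an $n\times n$ matrix of independent standard Gaussians.
Let $\mathcal X$ lie in the centered ball of radius $\varrho$, and put
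$Z=\sup_{x,z\in\mathcal X}\ip z{Wx}$. The Chevet--Gordon inequality and Gaussian
concentration give
\[
 \E Z\le2\varrho\,\E\sup_{x\in\mathcal X}\ip\omega x,\qquad
 \PP(Z\ge\E Z+u)\le e^{-u^2/(2\varrho^4)}\quad(u\ge 0).
\]
\item[(P2)] If $\zeta$ has independent centered entries, each in an interval of
length one, then $\E e^{\ip z\zeta}\le e^{\|z\|^2/8}$ (Hoeffding).
\item[(P3)] The average of $n$ i.i.d.\ variables with a finite exponential
moment exceeds a fixed number larger than their mean with probability at most
$e^{-cn}$, for some $c>0$ (Chernoff).
\end{itemize}

\section{A Lower Bound for Quadratic Programs on the Orthant}\label{sec:qp}
\subsection{Description of the instance}
For $p\in(0,1)$ put
\[
 K=p^{-3/4},\qquad \gamma=201/K,\qquad
 \Gamma=\gamma^{3/2}\bigl(2\sqrt{2\log(1/\gamma)}+3\bigr).
\]
As $p\to0$ we have $\Gamma=O(p^{9/8}\sqrt{\log(1/p)})=o(p)$. We fix once and for
all a value of $p$, with $1/p$ an integer, such that
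\begin{equation}\label{pchoice}
 \gamma\le\tfrac1{10},\qquad p+2p^{1/8}\le\tfrac12,\qquad
 80\Gamma+3p^2\le\tfrac p{100}.
\end{equation}
Constants that depend only on $p$ are thus absolute.

Let $T\ge3$ and $n\ge1$. Take $\chi_1,\dots,\chi_T\in\{0,1\}^n$ and
$W_1,\dots,W_{T-1}\in\R^{n\times n}$, and set
\[
 \xi_j=\chi_j-p\one,\qquad
 M_j=\frac{\xi_{j+1}\xi_j^\top}{pn}+\frac{40}{\sqrt n}W_j .
\]
The variable is $w=(x_1,y_1,\dots,x_T,y_T)\in\R^{2nT}$, and we call $j$ the
\emph{layer} of $x_j,y_j\in\R^n$. Define
\begin{equation}\label{psi}
 \psi(w)=\sum_{j=1}^T\Bigl(201\|x_j+y_j-\one\|^2+\frac K{2n}\ip\one{x_j}^2\Bigr)
 -\sum_{j=1}^{T-1}\ip{x_{j+1}}{M_jx_j}-\ip{\xi_1}{x_1},
\end{equation}
and write $\psi(w)=\psi(0)+\frac12\ip w{Qw}-\ip bw$ with $Q$ symmetric. The
vector $b$ depends only on $\xi_1$.

On the orthant, the first term of \eqref{psi} penalizes entries of $x_j$ above
$1$, and the second keeps $x_j$ sparse. The last term pushes $x_1$ towards
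$\chi_1$. The rank-one part of $M_1$ then pushes $x_2$ towards $\chi_2$, and so
on.

Let $\mathcal X=\{x\in\R^n:\|x\|_1\le\gamma n,\ \|x\|^2\le\gamma n\}$. The
instance is \emph{regular} if, for all $j$,
\begin{equation}\label{regular}
 0.9pn\le\ip\one{\chi_j}\le1.1pn,\qquad \|W_j\|_2\le2.4\sqrt n,\qquad
 \sup_{x,z\in\mathcal X}|\ip z{W_jx}|\le\Gamma n^{3/2}.
\end{equation}
In that case $\|\xi_j\|^2\le2pn$ and $\|M_j\|_2\le100$. Since
$\|x+y\|^2\ge\|x\|^2+\|y\|^2$ for $x,y\ge0$, a regular instance satisfies
\begin{equation}\label{Qb}
 \|Q\|_2\le L_0:=K+1004,\qquad \ip w{Qw}\ge\|w\|^2\ \ (w\ge0),\qquad
 \|b\|^2\le2\cdot403^2\,nT.
\end{equation}

In the \emph{random instance}, the entries of the $\chi_j$ are
Bernoulli$(p)$, those of the $W_j$ are standard Gaussian, and all are
independent.

\begin{lemma}\label{lem:reg}
The random instance is regular with probability at least $1-4Te^{-cn}$, where
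$c>0$ is absolute.
\end{lemma}
\begin{proof}
The first condition in \eqref{regular} follows from (P3), and the second from
(P1) for the unit ball. For the third, put $u=\sqrt{2\log(1/\gamma)}$. For
$x\in\mathcal X$,
\[
 \ip\omega x\le u\|x\|_1+\|(|\omega|-u\one)_+\|\,\|x\|,
 \qquad \E(|\omega_1|-u)_+^2\le e^{-u^2/2}=\gamma .
\]
Hence $\E\sup_{\mathcal X}\ip\omega x\le(u+1)\gamma n$. The set $\mathcal X$ is
symmetric, so by (P1) the supremum in \eqref{regular} exceeds
$(2u+3)(\gamma n)^{3/2}$ with probability at most $e^{-\gamma n/2}$. A union
bound over $j$ finishes the proof.
\end{proof}

\subsection{Complexity Analysis}
Call $z\in\R^n$ \emph{aligned} if
\[
 \ip{\xi_T}z>\tfrac p4\sqrt n\,\|z\| .
\]
This property is invariant under positive scaling of $z$. We show that the block
$x_T$ of every nearly critical point is aligned, and then that an aligned vector
cannot be found in $T-2$ rounds.

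\subsubsection{Location of the critical points}
The shift $\mu$ below is needed only in Section \ref{sec:nf}.

\begin{theorem}\label{thm:loc}
Let the instance be regular and let $0\le\mu\le p^2$. If $w\ge0$ satisfies
\[
 \dist\bigl(0,(Q+\mu I)w-b+N(w)\bigr)\le p^2\sqrt n,
\]
then $x_T$ is aligned.
\end{theorem}
\begin{proof}
For $x,z\in\R^n$ write $(x,z)=\ip xz/n$, $|x|_n=(x,x)^{1/2}$ and
$\bar x=(\one,x)$. Put $\rho_j=(\xi_j,x_j)/p$ for $1\le j\le T$, with $\rho_0=1$
and $\rho_{T+1}=0$. The gradient in $x_j$ of the last two terms of \eqref{psi}
is $-\eta_j$, where
\[
 \eta_j=(\rho_{j-1}+\rho_{j+1})\xi_j+\nu_j,\qquad
 \nu_j=\frac{40}{\sqrt n}\bigl(W_{j-1}x_{j-1}+W_j^\top x_{j+1}\bigr).
\]
Undefined terms of $\nu_1$ and $\nu_T$ are omitted.

\emph{Step 1: elimination of $y$.} There is a vector with blocks $e^x_j,e^y_j$
and norm at most $p^2\sqrt n$ such that, with $\pi_j=402(x_j+y_j-\one)$,
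\[
 0\le\pi_j+\mu x_j+K\bar x_j\one-\eta_j-e^x_j\perp x_j,\qquad
 0\le\pi_j+\mu y_j-e_j^y\perp y_j .
\]
In each coordinate, the second relation gives
$|\pi-402(x-1)_+|\le|e^y|+\mu$. There are three cases.
\begin{itemize}
\item If $y=0$, then $\pi=402(x-1)\ge e^y$.
\item If $y>0$ and $x\le1$, then $(1+\mu/402)\pi=e^y-\mu(1-x)$.
\item If $y>0$ and $x>1$, then $0<402(x-1)<\pi\le e^y$.
\end{itemize}
So there are vectors $e_j$ with $|e_j|_n\le3p^2$ such that
\begin{equation}\label{kkt}
 0\le402(x_j-\one)_++\mu x_j+K\bar x_j\one-\eta_j-e_j\perp x_j .
\end{equation}
Pairing with $x_j$ gives
\begin{equation}\label{pair}
 402\bigl(x_j,(x_j-\one)_+\bigr)+K\bar x_j^2\le(\eta_j+e_j,x_j).
\end{equation}

\emph{Step 2: every $x_j$ lies in $\mathcal X$.} Let
$m=\max\{2\sqrt p,|x_1|_n,\dots,|x_T|_n\}$. Since $\|M_j\|_2\le100$,
\[
 |\eta_j+e_j|_n\le200m+\sqrt{2p}+3p^2\le201m .
\]
Also $x^2\le x+x(x-1)_+$ for $x\ge0$. Thus \eqref{pair} yields
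\[
 402|x_j|_n^2-402\bar x_j+K\bar x_j^2\le201m^2,\qquad K\bar x_j^2\le201m^2 .
\]
If $m=|x_j|_n$, the first inequality gives
$201m^2\le402\bar x_j-K\bar x_j^2\le201^2/K$, so $m^2\le\gamma$. If
$m=2\sqrt p$, then $m^2\le\gamma$ as well. The second inequality now gives
$\bar x_j\le\gamma$ for all $j$. Hence $x_j\in\mathcal X$, and by
\eqref{regular} and \eqref{pchoice},
\begin{equation}\label{noise}
 |(\nu_j+e_j,z)|\le80\Gamma+3p^2\le p/100\qquad(z\in\mathcal X).
\end{equation}

\emph{Step 3: $\rho_j\ge1/2$ for all $j\le T$.} Otherwise there is
$j\in\{1,\dots,T\}$ with $\rho_{j-1}\ge1/2>\rho_j$. Nonnegativity gives
$\rho_i=(\chi_i,x_i)/p-\bar x_i\ge-\gamma$ for $1\le i\le T$. Therefore
$\sigma:=\rho_{j-1}+\rho_{j+1}\ge0.4$. By \eqref{pair} and \eqref{noise},
$K\bar x_j^2\le\sigma p\rho_j+p/100\le\sigma p$, and so
\[
 K\bar x_j\le\sqrt{K\sigma p}\le2p^{1/8}\sigma .
\]
Let $z$ be the indicator vector of the coordinates where $\chi_j=1$ and
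$x_j\le1$. Since $(\chi_j,x_j)=p\rho_j+p\bar x_j\le0.6p$, we have
$0.3p\le\bar z\le1.1p$. In particular $z\in\mathcal X$. Pairing the inequality
in \eqref{kkt} with $z$ gives
\[
 (\mu+K\bar x_j)\bar z\ge\sigma(1-p)\bar z-p/100 .
\]
It follows that $0.2\le\sigma(1-p-2p^{1/8})\le p^2+1/30$, which is false.

Thus $\ip{\xi_T}{x_T}\ge pn/2$. As $\|x_T\|\le\sqrt n$, the vector $x_T$ is
aligned.
\end{proof}

\subsubsection{Information carried by the products}

\begin{theorem}\label{thm:hide}
There is an absolute constant $C_0$ with the following property. Let
$n\ge C_0qT^2$. Suppose that a product method of width $q$ is given $\xi_1$,
runs for at most $T-2$ rounds on the matrix $Q$ of the random instance, and
outputs $z\in\R^n$. Then $z$ is aligned with probability at most $e^{-qT^2}$.
\end{theorem}

The difficulty is a feedback loop. Correlation of the queries with one hidden
vector yields information about its neighbors, which yields more correlation.
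We cut the loop by freezing the correlations at a point of an integer grid. In
the frozen experiment the posterior law is a product measure, and one can see
directly that the loop contracts.

\begin{proof}
Put
\[
 D=qT^2,\qquad s^2=16(6+p^{-2})D,\qquad \vartheta=\frac1{40p\sqrt n}.
\]
By enlarging $C_0$ we can make $s^2/n$ smaller than any given absolute
constant. In particular we assume $s\le p\sqrt n/4$.

\emph{Step 1: reduction to independent noise.} A \emph{query at layer $j$} is a
vector $v\in\R^n$, answered by $M_jv$ if $j<T$ and by $M_{j-1}^\top v$ if $j>1$.
A product with $Q$ can be computed from one query at each layer. By
Gram--Schmidt and padding, we may assume that in round $k$ the method makes
queries $v_{j,i}$, $(k-1)q<i\le kq$, at every layer $j$, and that the queries at
each layer are orthonormal. We add a round $T-1$, after which $z$ lies in the
span of the queries at layer $T$. Put $\alpha_{j,i}=\ip{v_{j,i}}{\xi_j}$.

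Process the products one at a time. At any moment, let $\Pi_j$ and $\Pi_j'$
project onto the orthogonal complements of the vectors already multiplied by
$M_j$ and by $M_j^\top$, respectively. Condition on $\xi=(\xi_1,\dots,\xi_T)$,
the seed and all answers so far. Then the matrices $\Pi_j'W_j\Pi_j$ have the same
joint law as if the $W_j$ were fresh Gaussian matrices. This follows by
induction, since each product reveals an orthogonal projection of one of these
matrices, and the complementary projection is independent of it.

For a new query $v_{j,i}$, the vector $(I-\Pi_j')M_jv_{j,i}$ is determined by
earlier answers. The remainder $\Pi_j'M_jv_{j,i}$ has the conditional law of
$\frac{40}{\sqrt n}\Pi_j'(\vartheta\alpha_{j,i}\xi_{j+1}+\omega)$. The same
holds for transposes. The method can therefore be simulated, with the same joint
law of $\xi$ and the queries, if each query $v_{j,i}$ is answered instead by
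\begin{equation}\label{answer}
 \vartheta\alpha_{j,i}\,\xi_{j'}+\omega_{j,i,j'},\qquad
 j'\in\{j-1,j+1\}\cap\{1,\dots,T\},
\end{equation}
with independent standard Gaussian vectors $\omega_{j,i,j'}$. From now on $\PP$
is the law of the seed, $\xi$ and the answers \eqref{answer}.

Call a query at layer $j$ in round $k$ \emph{early} if $k<j$, and \emph{late}
otherwise. Let $\mathcal I$ be the set of early indices $(j,i)$, so that
$|\mathcal I|\le D$, and let
\[
 S=\sum_{(j,i)\in\mathcal I}\alpha_{j,i}^2 .
\]
All queries at layer $T$ are early, so $|\ip{\xi_T}z|\le\sqrt S\|z\|$. It
suffices to prove $\PP(S>s^2)\le e^{-D}$.

\emph{Step 2: the frozen experiment.} Fix $a\in\mathbb Z^{\mathcal I}$ with
$\|a\|\le2s$. Let $\PP_a$ be the law obtained when $\alpha_{j,i}$ is replaced by
$a_{j,i}$ in the answers \eqref{answer} to all early queries. The definitions of
$\alpha_{j,i}$ and $S$ do not change. We claim that
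\begin{equation}\label{frozen}
 \PP_a(S>s^2)\le2^{D+1}e^{-s^2/4}.
\end{equation}

Under $\PP_a$, the collection $Y$ of answers to early queries does not depend on
the queries. Each of them is a known multiple of a single $\xi_j$ plus
independent noise. Hence all entries of $\xi$ are independent given $Y$. Let
$\kappa_j^2$ be the sum of the squared coefficients of $\xi_j$ in $Y$. Then
\begin{equation}\label{kappa}
 \sum_j\kappa_j^2\le2\vartheta^2\|a\|^2\le\frac{s^2}{200p^2n}.
\end{equation}

We first bound $\hat\xi_j=\E_a[\xi_j\mid Y]$. The log-likelihood ratio for an
entry of $\chi_j$ is $\ell=\kappa_j\omega\pm\kappa_j^2/2$, where the standard
Gaussians $\omega$ are independent across entries. The corresponding entry of
$\hat\xi_j$ is $\varphi(\ell)-p$, where $\varphi(\ell)=pe^\ell/(1-p+pe^\ell)$.
We have $\varphi(0)=p$ and $\varphi'=\varphi(1-\varphi)$. So
$|\varphi(\ell)-p|\le|\ell|$ always, and $|\varphi(\ell)-p|\le3p|\ell|$ if
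$|\ell|\le1$. Consequently, if $\kappa_j\le\kappa_0\le1$, then
\[
 (\varphi(\ell)-p)^2\le\kappa_j^2\,\Psi(\omega),\qquad
 \Psi(\omega):=(|\omega|+1)^2\bigl(9p^2+1_{\{|\omega|+1>1/\kappa_0\}}\bigr).
\]
Since $\E(|\omega|+1)^2<4$, we can fix an absolute $\kappa_0$ with
$\E\Psi(\omega)\le37p^2$. By \eqref{kappa}, all $\kappa_j\le\kappa_0$ when $C_0$
is large. By (P3), outside an event of probability $Te^{-cn}$,
\begin{equation}\label{mean}
 \sum_j\|\hat\xi_j\|^2\le49p^2n\sum_j\kappa_j^2\le s^2/4 .
\end{equation}

Next we bound the contribution of $\zeta_j=\xi_j-\hat\xi_j$. Let $\mathcal G_k$
be generated by the seed, $Y$, the noise in all answers to late queries, and
$\xi_1,\dots,\xi_k$. The answers to late queries of round $k$ involve only
$\xi_1,\dots,\xi_{k+1}$. By induction, the queries of round $k$ are
$\mathcal G_k$-measurable. So the matrix $V_j$ whose $q(j-1)$ orthonormal
columns are the early queries at layer $j$ is $\mathcal G_{j-1}$-measurable.
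Given $\mathcal G_{j-1}$, the vector $\zeta_j$ satisfies (P2). Using
$e^{\|y\|^2}=\E e^{\sqrt2\ip\omega y}$, we get
\[
 \E_a\bigl[e^{\|V_j^\top\zeta_j\|^2}\bigm|\mathcal G_{j-1}\bigr]
 \le\E e^{\|V_j\omega\|^2/4}=2^{q(j-1)/2}.
\]
Each $V_j^\top\zeta_j$ is $\mathcal G_j$-measurable. Iterating and applying
Markov's inequality gives
\begin{equation}\label{fluct}
 \PP_a\Bigl(\sum_j\|V_j^\top\zeta_j\|^2>s^2/4\Bigr)\le2^{D/2}e^{-s^2/4}.
\end{equation}
Finally, $S=\sum_j\|V_j^\top(\hat\xi_j+\zeta_j)\|^2$ and
$\|V_j^\top\hat\xi_j\|\le\|\hat\xi_j\|$. By \eqref{mean}, \eqref{fluct} and the
triangle inequality, $\PP_a(S>s^2)\le Te^{-cn}+2^{D/2}e^{-s^2/4}$. This proves
\eqref{frozen} once $cn\ge s^2/4$.

\emph{Step 3: return to the true experiment.} For $k<T$, let $E_{k,a}$ be the
event that
\begin{itemize}
\item $|\alpha_{j,i}-a_{j,i}|\le1/2$ for all early queries of rounds before $k$,
and
\item the sum of $\alpha_{j,i}^2$ over the early queries of rounds $1,\dots,k$
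exceeds $s^2$.
\end{itemize}
If $S>s^2$, then some $E_{k,a}$ with $\|a\|\le2s$ occurs. Indeed, take the first
round $k$ in which the partial sum exceeds $s^2$. Round the earlier
$\alpha_{j,i}$ to integers and set the other entries of $a$ to zero. Then
$\|a\|\le s+\sqrt D/2\le2s$.

The event $E_{k,a}$ is determined by the seed, $\xi$ and the answers of rounds
before $k$. On these variables,
\[
 \frac{d\PP}{d\PP_a}=\prod\exp\bigl(\ip\delta\omega-\|\delta\|^2/2\bigr),
 \qquad\delta=\vartheta(\alpha_{j,i}-a_{j,i})\xi_{j'} .
\]
The product runs over at most $2D$ answers to early queries, and $\omega$ is the
noise of the answer under $\PP_a$. Each $\delta$ is determined by the seed,
$\xi$ and preceding answers.

Replace $\delta$ by zero whenever $|\alpha_{j,i}-a_{j,i}|>1/2$, and call the
resulting product $\mathcal L$. It equals the density on $E_{k,a}$. The modified
shifts satisfy $\|\delta\|^2\le\vartheta^2n/4\le1/(2p^2)$. Successive
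conditioning therefore gives $\E_a\mathcal L^2\le e^{D/p^2}$. By the
Cauchy--Schwarz inequality and \eqref{frozen},
\[
 \PP(E_{k,a})=\E_a[\mathcal L\,1_{E_{k,a}}]
 \le e^{D/(2p^2)}\,2^{(D+1)/2}\,e^{-s^2/8}.
\]
The number of admissible $a$ is at most
\[
 \sum_{a\in\mathbb Z^{\mathcal I}}e^{(4s^2-\|a\|^2)/64}
 \le e^{s^2/16}(1+8\sqrt\pi)^D\le e^{s^2/16}16^D .
\]
Summing over $k$ and $a$, we obtain
$\PP(S>s^2)\le\exp\bigl((5+p^{-2})D-s^2/16\bigr)=e^{-D}$.
\end{proof}

We enlarge $C_0$ so that, by Lemma \ref{lem:reg}, the random instance is regular
with probability at least $1/2$ whenever $n\ge C_0qT^2$.

\subsubsection{The lower bound}

\begin{theorem}\label{thm:qp}
There are absolute constants $c,C>0$ such that the following holds. Let
$L,\Delta,\eps>0$ with $\mathcal N:=L\Delta/\eps^2\ge C$. Consider the problems
\eqref{QP} with $\|Q\|_2\le L$ and $f(0)-\inf_{w\ge0}f(w)\le\Delta$.
\begin{itemize}
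\item[a)] DCA with $\phi=\frac12\|\cdot\|^2$, started at $0$, reaches an
$\eps$-critical point within $\lceil8\mathcal N\rceil$ iterations.
\item[b)] For every $q\ge1$ and every product method of width $q$ with at most
$c\mathcal N$ rounds, there is such a problem of dimension
$d\le Cq\mathcal N^3$ on which the output is $\eps$-critical with probability at
most $e^{-c\mathcal N^2}$.
\end{itemize}
\end{theorem}
\begin{proof}
a) This is classical. A step decreases $f$ by at least
$\frac L2\|w^{k+1}-w^k\|^2$, and $w^{k+1}$ is $2L\|w^{k+1}-w^k\|$-critical.

b) Put
\[
 T=\Bigl\lfloor\frac{p^4\mathcal N}{403^2L_0}\Bigr\rfloor,\qquad
 n=\lceil C_0qT^2\rceil,\qquad \varsigma=\frac{L_0\eps}{Lp^2\sqrt n},\qquad
 f(w)=\frac{L\varsigma^2}{L_0}\bigl(\psi(w/\varsigma)-\psi(0)\bigr).
\]
Suppose the instance is regular. By \eqref{Qb}, the Hessian of $f$ has norm at
most $L$, and $\psi\ge\psi(0)-\|b\|^2/2$ on the orthant. So the initial gap of
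$f$ is at most $403^2nTL\varsigma^2/L_0\le\Delta$. If $w$ is $\eps$-critical for
$f$, then $w/\varsigma$ is $p^2\sqrt n$-critical for $\psi$, and its block $x_T$
is aligned by Theorem \ref{thm:loc}.

Now run a method with at most $T-2$ rounds on the random instance. By Theorem
\ref{thm:hide}, the probability that the instance is regular and the method
succeeds is at most $e^{-T^2}$. Hence on some regular instance it succeeds with
probability at most $2e^{-T^2}$. The dimension is $2nT$, and $T$ is proportional
to $\mathcal N$, so the claim follows.
\end{proof}

Because $d$ is polynomial in $\mathcal N$, the theorem also excludes bounds of
the form $\mathcal N^{1-\eta}d^{o(1)}$ with $\eta>0$. Dimension factors of the
kind that appear in randomized Lanczos methods therefore do not help.

\section{Application to Matrix Factorization}\label{sec:nf}
Fix the rank $t$ in \eqref{NF}. Write $X=(U,V)$, let $u_i$ and $v_i$ be the
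columns of $U$ and of $V^\top$, and put $\lambda_i=\|u_i\|\|v_i\|$. Then
\begin{equation}\label{split}
 f(X)=\sum_{i=1}^tf_i+\sum_{i<l}\ip{u_i}{u_l}\ip{v_i}{v_l},\qquad
 f_i:=\tfrac12\lambda_i^2-\ip{u_i}{Av_i},
\end{equation}
and the terms of the second sum are nonnegative when $X\ge0$.

An \emph{input} is a matrix with $\|A\|_2\le1$ and a starting point $X^0\ge0$
with $\|X^0\|^2\le t$. An \emph{$(\eps,R)$-solution} is an $\eps$-critical point
$X$ with
\[
 f(X)\le f(X^0),\qquad\|X\|\le R .
\]
Both side conditions are needed to make the task meaningful. The origin is always
critical, and the rescaling $(sU,V/s)$ makes one partial gradient arbitrarily
small. We use the kernel
\begin{equation}\label{kernel}
 \phi(X)=\tfrac34\|X\|^4+\tfrac12\|X\|^2 .
\end{equation}
It is the kernel of \cite{MO,PL}, with the bound $1$ on $\|A\|_2$ in place of
$\|A\|_F$.

\begin{theorem}\label{thm:nf}
Let $t\ge1$ and $R\ge1$. There are constants $R_t$, depending only on $t$, and
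$c,C>0$, depending only on $t$ and $R$, such that the following hold for
$0<\eps\le c$.
\begin{itemize}
\item[a)] On every input, DCA with the kernel \eqref{kernel} and $L=1$ reaches
an $(\eps,R_t)$-solution within $C\eps^{-2}$ iterations.
\item[b)] For every $q\ge1$ and every product method of width $q$ with at most
$c\eps^{-2}$ rounds, there is an input with $d=d'\le Cq\eps^{-6}$ on which the
output is an $(\eps,R)$-solution with probability at most $e^{-c/\eps^4}$.
\item[c)] There is an input with at most $C\eps^{-2}$ rows, columns and nonzero
entries on which none of the first $c\eps^{-2}$ iterates of DCAe is an
$(\eps,R)$-solution. This holds for all real $\beta_k$, all $L>0$ and all
positive coefficients in \eqref{kernel}.
\end{itemize}
\end{theorem}

For b) and c) we embed the instance of Section \ref{sec:qp}. Write vectors of
$\R^t\times\R^{2nT}$ as $z=(\zeta,z')$, and let $\mathbf e_1,\dots,\mathbf e_t$
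be the first $t$ coordinate vectors. For $0<\tau\le p$ put $L_1=L_0+t$ and
\begin{equation}\label{embed}
 B=\begin{pmatrix}I-\one\one^\top&\tau\,\mathbf e_1b^\top/\|b\|\\[2pt]
 \tau\,b\,\mathbf e_1^\top/\|b\|&-Q\end{pmatrix},\qquad
 A=\frac12\Bigl(I+\frac B{L_1}\Bigr),\qquad
 u_i^0=v_i^0=\frac{\mathbf e_i}{\sqrt2}.
\end{equation}
For a regular instance, $\|B\|_2\le L_1$. Hence $0\preceq A\preceq I$, and
\eqref{embed} is an input with $f(X^0)=-t/8$.

\begin{lemma}\label{lem:embed}
There are $\tau=\tau(t)$ and $c_1=c_1(t,R)>0$ with the following property. If
the instance is regular, $\eps\sqrt T\le c_1$, and $X$ is an $(\eps,R)$-solution
for \eqref{embed}, then the block $x_T$ of one of the vectors $u_i,v_i$ is
aligned.
\end{lemma}
\begin{proof}
Here $o(1)$ denotes a quantity bounded by a function of $\tau$ and $t$ alone that
tends to zero with $\tau$. We fix $\tau$ small enough for the steps below. The
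constants in $O(\cdot)$ then depend only on $t$ and $R$.

\emph{Step 1: the factors are near the starting ones.} For a unit vector
$z\ge0$, \eqref{Qb} gives
\begin{equation}\label{Bform}
 \ip z{Bz}\le-\sum_{i\ne l}\zeta_i\zeta_l+2\tau\zeta_1\|z'\|-\|z'\|^2\le\tau^2 .
\end{equation}
If $\lambda_i=0$, then $f_i=0$. Otherwise let $\hat u_i,\hat v_i$ be the
normalized factors and put $\sigma_i=\ip{\hat u_i}{A\hat v_i}$. Since
$A\succeq0$,
\begin{equation}\label{sigma}
 \sigma_i\le\frac12+\frac{\ip{\hat u_i}{B\hat u_i}+\ip{\hat v_i}{B\hat v_i}}{4L_1},
 \qquad f_i=\tfrac12\lambda_i^2-\lambda_i\sigma_i\ge-\tfrac12(\sigma_i)_+^2 .
\end{equation}
So every $f_i\ge-1/8-o(1)$. As $f(X)\le-t/8$, \eqref{split} shows that every
$f_i=-1/8+o(1)$ and that every cross term is $o(1)$. Hence $\lambda_i$ and
$\sigma_i$ equal $1/2+o(1)$.

By \eqref{sigma} and \eqref{Bform}, each of $\hat u_i,\hat v_i$ is within $o(1)$
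of one of $\mathbf e_1,\dots,\mathbf e_t$. It is the same vector for both,
because $\ip{\mathbf e_i}{A\mathbf e_l}=-1/(2L_1)<0$ for $i\ne l$. Different
indices $i$ give different vectors, because the cross terms are $o(1)$. After
renumbering the factors,
\[
 \hat u_i=\mathbf e_i+o(1),\qquad\hat v_i=\mathbf e_i+o(1),\qquad
 \|u_i\|,\|v_i\|\ge\lambda_i/R\ge1/(4R).
\]

\emph{Step 2: the first factor decouples.} Divide the criticality condition for
$u_i$ by $\|v_i\|$. This gives
\begin{equation}\label{nkkt}
 0\le\sum_l\lambda_l\ip{\hat v_l}{\hat v_i}\hat u_l-A\hat v_i-e_i\perp\hat u_i,
 \qquad\|e_i\|\le4R\eps,
\end{equation}
and the same holds with $u$ and $v$ exchanged. For $l\le t$ with $l\ne i$, the
$l$-th coordinate of the middle expression is at least
$1/(2L_1)-o(1)-4R\eps$. This is positive when $c_1$ is small. So the $l$-th
coordinate of $\hat u_i$ vanishes, and likewise that of $\hat v_i$.

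Let $i\ge2$ and suppose, by symmetry, that $\|\hat u_i'\|\ge\|\hat v_i'\|$. Pair
\eqref{nkkt} with $(0,\hat u_i')$, and recall that the first coordinate of
$\hat v_i$ is zero. The Cauchy--Schwarz inequality for $A\succeq0$ and
\eqref{Qb} give
\[
 \lambda_i\|\hat u_i'\|^2-4R\eps\|\hat u_i'\|
 \le\ip{(0,\hat u_i')}{A(0,\hat v_i')}
 \le\frac12\Bigl(1-\frac1{L_1}\Bigr)\|\hat u_i'\|^2 .
\]
Hence $\hat u_i'$ and $\hat v_i'$ are $O(\eps)$, and so are
$\ip{\hat u_i}{\hat u_1}$ and $\ip{\hat v_i}{\hat v_1}$. Thus \eqref{nkkt} for
$i=1$ becomes
\begin{equation}\label{first}
 \lambda_1\hat u_1-A\hat v_1+n_u=O(\eps),\qquad
 \lambda_1\hat v_1-A\hat u_1+n_v=O(\eps),
\end{equation}
with $n_u\in N(\hat u_1)$ and $n_v\in N(\hat v_1)$.

For $i\ge2$, \eqref{Bform} with $\zeta_1=0$ and \eqref{sigma} also give
$f_i\ge-1/8$. By \eqref{split}, $f_1\le-1/8$, and therefore $\sigma_1\ge1/2$.

\emph{Step 3: reduction to the quadratic program.} Subtract the two relations in
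\eqref{first} and pair with $\hat u_1-\hat v_1$. Since $A\succeq0$ and $N$ is
monotone, we get $\hat u_1-\hat v_1=O(\eps)$. By $\sigma_1\ge1/2$,
\eqref{sigma} and \eqref{Bform}, some $z\in\{\hat u_1,\hat v_1\}$ has
\[
 \mu:=\ip z{Bz}\in[0,\tau^2]\subset[0,p^2].
\]
It satisfies $\lambda_1z-Az+n_z=O(\eps)$ with $n_z\in N(z)$. Pairing with $z$
gives $\lambda_1=1/2+\mu/(2L_1)+O(\eps)$, so that $\mu z-Bz+2L_1n_z=O(\eps)$.
The last $2nT$ coordinates of this relation say that
\[
 \dist\bigl(0,(Q+\mu I)z'-\tau\zeta_1b/\|b\|+N(z')\bigr)=O(\eps),
 \qquad\text{where }\zeta_1\ge1/2 .
\]
For $w=\|b\|z'/(\tau\zeta_1)$ we conclude that
\[
 \dist\bigl(0,(Q+\mu I)w-b+N(w)\bigr)=O(\eps\|b\|)=O(\eps\sqrt{nT}).
\]
This is at most $p^2\sqrt n$ when $c_1$ is small, and Theorem \ref{thm:loc}
applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nf}]
a) In this part $C$ depends only on $t$. The second derivative of $f$ in a
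direction $H=(H_1,H_2)$ is $\|H_1V+UH_2\|^2+2\ip{UV-A}{H_1H_2}$. Its absolute
value is at most $(\frac32\|X\|^2+1)\|H\|^2$. With $s(X)=3\|X\|^2+1$ we have
\[
 \nabla\phi(X)=s(X)X,\qquad s(X)I\preceq\nabla^2\phi(X)\preceq3s(X)I .
\]
By \eqref{split}, $f\ge\sum_i(\lambda_i^2/2-\lambda_i)$ on the orthant. So
Assumption \ref{ass} holds with $L=l=1$.

Put $s_k=s(X^k)$, $Z^k=\nabla\phi(X^{k+1})-\nabla\phi(X^k)$ and
$\Theta^k=Z^k+\nabla f(X^k)$. The DCA step means that
$0\le\Theta^k\perp X^{k+1}$. Convexity of $\phi-f$ and strong convexity of
$\phi$ give
\begin{equation}\label{descent}
 \Delta_k:=f(X^k)-f(X^{k+1})\ge\ip{\Theta^k}{X^k}+\tfrac12\|X^{k+1}-X^k\|^2 .
\end{equation}
Since $f(X^0)\le C$, it follows that $\sum_k\Delta_k\le C$, and that
$\sum_i\lambda_i\le C$ at every iterate.

To bound the iterates, consider
$J_k=s_k^2\sum_i\bigl|\|u_i^k\|^2-\|v_i^k\|^2\bigr|$. We have
\[
 \|s_{k+1}u_i^{k+1}\|^2-\|s_ku_i^k\|^2
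 =2s_k\ip{u_i^k}{\Theta^k_{u_i}-\nabla_{u_i}f(X^k)}+\|Z^k_{u_i}\|^2,
\]
and similarly for $v_i$. Scale invariance gives
$\ip{u_i}{\nabla_{u_i}f}=\ip{v_i}{\nabla_{v_i}f}$, so the gradient terms cancel
in the difference. Also $\|Z^k\|\le3\max(s_k,s_{k+1})\|X^{k+1}-X^k\|$. Hence
\[
 J_{k+1}-J_k\le2s_k\ip{\Theta^k}{X^k}+\|Z^k\|^2
 \le18\max(s_k,s_{k+1})^2\Delta_k .
\]
At an index with $s_k=\max_{j\le k}s_j$ this gives $J_k\le Cs_k^2$, and thus
$\|X^k\|^2\le J_k/s_k^2+2\sum_i\lambda_i\le C$. So all iterates lie in a ball
whose radius $R_t$ depends only on $t$.

Finally, $-\Theta^k\in N(X^{k+1})$ and
$\|\nabla f(X^{k+1})-\Theta^k\|\le C\|X^{k+1}-X^k\|$. By \eqref{descent}, one of
the first $k$ iterates is $C/\sqrt k$-critical.

b) Take $T=\lfloor c_1^2/\eps^2\rfloor$ and $n=\lceil C_0qT^2\rceil$, and build
\eqref{embed} from the random instance. A product with $A=A^\top$ can be computed
from $\xi_1$ and one product with $Q$. Let the method use at most $T-2$ rounds,
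and apply Theorem \ref{thm:hide} to the block $x_T$ of each of its $2t$ output
vectors. By Lemma \ref{lem:embed}, the probability that the instance is regular
and the output is an $(\eps,R)$-solution is at most $2te^{-T^2}$. On some regular
instance the success probability is therefore at most $4te^{-T^2}$. The
dimension is $t+2nT$.

c) Keep $T$, and take $n=1/p$, $W_j=0$ and $\chi_j=(1,0,\dots,0)$. This instance
is regular, $A$ has $O(T)$ nonzero entries, and $\ip{\xi_j}\one=0$. Let
$\mathcal E_k$ be the space of vectors whose blocks $x_j,y_j$ are multiples of
$\one$ for all $j>k$. It is closed under positive parts, and
$A\mathcal E_k\subset\mathcal E_{k+1}$. The starting factors lie in
$\mathcal E_0$. By \eqref{dcae} and induction, with $X^{-1}=X^0$, all factors of
$X^k$ lie in $\mathcal E_k$. For $k<T$ their blocks $x_T$ are orthogonal to
$\xi_T$. By Lemma \ref{lem:embed}, $X^k$ is not an $(\eps,R)$-solution.
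\end{proof}

The lower bounds also apply if stationarity is measured by the length of a DCA
step. By the proofs of the upper bounds, a step of length $\eps$ from a point of
bounded norm leads, in one more round, to an $O(\eps)$-critical point of no
larger value.

\section{Conclusions}\label{sec:con}
For nonconvex quadratic programs on the orthant, and for nonnegative
factorization of real matrices at every fixed rank, DCA has the optimal
worst-case order of complexity among all randomized methods based on
matrix--vector products. The gains from extrapolation observed in \cite{PL}
therefore cannot be explained by the smoothness or the polynomial form of the
objective alone. A proof of a better exponent must use more about the data.

The bounds are worst-case statements, and their constants have not been
optimized. Our hard matrices have entries of both signs and are normalized in
the spectral norm. The theorems do not settle the case of entrywise nonnegative
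data, data normalized in the Frobenius norm, or a fixed positive sparsity
penalty. For \eqref{QP}, the optimal dependence on $l$ when $l\ll L$ is also not
determined here.

\begin{thebibliography}{99}
\bibitem{AG} A.~M.~S. Ang and N.~Gillis. Accelerating nonnegative matrix
factorization algorithms using extrapolation. \emph{Neural Comput.}, 31, 2019.

\bibitem{BDM} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur, and
L.~Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: a
proof of the replica formula. In \emph{NIPS}, 2016.

\bibitem{BSTV} J.~Bolte, S.~Sabach, M.~Teboulle, and Y.~Vaisbourd. First order
methods beyond convexity and Lipschitz gradient continuity with applications to
quadratic inverse problems. \emph{SIAM J. Optim.}, 28, 2018.

\bibitem{CD} Y.~Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of
regularized nonconvex quadratic problems. In \emph{NeurIPS}, 2018.

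\bibitem{CDHS2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex
until proven guilty'': dimension-free acceleration of gradient descent on
non-convex functions. In \emph{ICML}, 2017.

\bibitem{CDHS1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds
for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of
general first order methods. In \emph{COLT}, 2020.

\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte.
Optimal complexity and certification of Bregman first-order methods.
\emph{Math. Program.}, 194, 2022.

\bibitem{FGHS} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani. The
complexity of computing KKT solutions of quadratic programs. In \emph{STOC},
2024.

\bibitem{Gor} Y.~Gordon. Some inequalities for Gaussian processes and
applications. \emph{Israel J. Math.}, 50, 1985.

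\bibitem{GT} S.~Gratton and Ph.~L. Toint. Iteration complexity of the
difference-of-convex algorithm for unconstrained optimization: a simple proof.
arXiv:2601.15970, 2026.

\bibitem{MO} M.~C. Mukkamala and P.~Ochs. Beyond alternating updates for matrix
factorization with inertial Bregman proximal gradient algorithms. In
\emph{NeurIPS}, 2019.

\bibitem{MM} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger
and faster approximate singular value decomposition. In \emph{NIPS}, 2015.

\bibitem{OW} M.~O'Neill and S.~J. Wright. A log-barrier Newton-CG method for
bound constrained optimization with complexity guarantees. \emph{IMA J. Numer.
Anal.}, 41, 2021.

\bibitem{PDL} T.~Pham Dinh and H.~A. Le Thi. Convex analysis approach to d.c.
programming: theory, algorithms and applications. \emph{Acta Math. Vietnam.},
22, 1997.

\bibitem{PL} D.~N. Phan and H.~A. Le Thi. DCA based algorithm with extrapolation
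for nonconvex nonsmooth optimization. arXiv:2106.04743, 2021.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity
lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC},
2018.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\bibitem{WCP} B.~Wen, X.~Chen, and T.~K. Pong. A proximal difference-of-convex
algorithm with extrapolation. \emph{Comput. Optim. Appl.}, 69, 2018.

\bibitem{XW} Y.~Xie and S.~J. Wright. Complexity of a projected Newton-CG method
for optimization with bounds. \emph{Math. Program.}, 207, 2024.

\bibitem{Zhang} H.~Zhang, W.~Wu, F.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li,
and Z.~Lin. Matching randomized first-order bounds for higher-order smooth
nonconvex optimization. arXiv:2610.17074, 2026.

\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth
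nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}
\end{document}
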